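# Sharp Actuator Authority for Directed Safe Coordination in Private Moving Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much actuator authority safe consensus requires when each agent knows only its own moving polyhedral constraints. The agents are integrators in $\mathbb R^n$ with dynamic actuators, coupled convex input bounds, and prescribed command limits, and they communicate over a fixed rooted digraph. The constraints are two-sided corridors with fixed normals. Their boundaries have bounded positions, velocities, and accelerations, and their intersection retains a known positive clearance. Suppose that every corridor is measured in the root component and that every actuator can follow, with some reserve, the intersection point of any $n$ independent boundaries. Then a causal distributed protocol achieves safe consensus from all initial states that the agents could keep safe on their own with a margin. Exact agreement uses either a growing internal gain or relayed samples of one root agent. Apart from the reserve, both conditions are necessary if all clearances and position bounds are to be covered, and the actuator condition remains necessary under centralized control with full preview. For $m$ scalar corridors, composing per-corridor certificates can require three times the threshold acceleration, and a common core computed from current boundary positions requires a factor of at least $\frac29\log_2m$.

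## I. Introduction

Agents that must agree while obeying different moving constraints have to share one trajectory that all of their actuators can produce. Barrier Lyapunov functions and control barrier functions enforce the constraints of a single system [2], [3]. In networks, stationary private constraints have been handled by projection [4], by reference governors and related reference updates [5], [6], and by safe gradient flows [7]. Moving private constraints appear in distributed time-varying optimization [8], but without prescribed limits on the input and its rate.

Sinha, Gopikannan, and Kumar [1] treat the physical input as the state of an Admissibility-Preserving Input Realization (APIR). They obtain safe consensus of scalar agents over rooted digraphs under a sufficient compatibility test. Their design requires every agent to know a twice differentiable common core contained in all private corridors. Coupled polyhedral constraints and prescribed command limits are left open.

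The common core is a substantial requirement. The boundaries of the intersection change velocity abruptly whenever the binding constraint changes, no agent observes this intersection, and its future is unknown. Even for one system, individually feasible barrier conditions can conflict under input bounds [9]. Available remedies shrink the certified set [9], smooth the minimum of the constraints [10], or monitor a joint-feasibility margin [11]. Explicit authority conditions are known for one corridor whose boundaries move in parallel [12]. Ilmanen's lemma inserts a function with bounded second derivative between a semiconvex lower bound and a semiconcave upper bound [13], but it is scalar and uses the future. Convex body chasing is causal and multidimensional [14], but it controls path length rather than acceleration. To our knowledge, the authority needed to remain causally inside many moving corridors has not been determined.

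We determine it, up to the boundary case, for uniformly bounded two-sided corridors with fixed normals and positive clearance. The contributions are as follows.

1. We construct a causal velocity field that preserves the intersection. Its velocity and acceleration are, up to an arbitrarily small error, one convex combination of those of the points where $n$ boundaries meet (Proposition 1).
2. We realize this field over a rooted digraph under command limits, with $2n$ transmitted signals per agent, from initial states that each agent can keep safe alone with a margin. The actuator condition involves only $n$ corridors at a time and is independent of the clearance and the graph (Theorem 1(a)).
3. We prove that the nonstrict actuator condition and the graph condition are necessary in the worst case over corridor motions (Theorem 1(b)).
4. We prove that per-corridor certificates and position-based common cores cannot attain the threshold in general (Proposition 2).

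## II. Problem Formulation

Consider a fixed digraph on $\mathcal V=\{1,\dots,N\}$ with Laplacian $\mathcal L$, where $a_{ij}>0$ if agent $i$ hears agent $j$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B$ is the closed unit ball. Statements about second derivatives hold almost everywhere.

**Assumption 1.** The digraph has a directed spanning tree.

Let $\mathcal R$ be the root strongly connected component. The left null vector $\pi\ge0$ of $\mathcal L$ with $\pi^\top\mathbf 1=1$ is positive exactly on $\mathcal R$. For some $M_{\mathcal G},\lambda_{\mathcal G}>0$,
$$\|e^{-\mathcal Lt}-\mathbf 1\pi^\top\|\le M_{\mathcal G}e^{-\lambda_{\mathcal G}t},\qquad t\ge0.\tag{1}$$

Agent $i$ obeys $\dot x_i=u_i\in\mathbb R^n$. Each component $u$ of $u_i$ is generated by an APIR as in [1], with its own parameters and now with a limited command:
$$\dot u=p_1[\sigma(u)v-p_2u],\qquad \underline v\le v\le\overline v.\tag{2}$$
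Here $p_1,p_2>0$, $\underline v<0<\overline v$, and $\underline u<0<\overline u$. For an even integer $\gamma\ge2$, $\sigma(u)$ equals $1-(u/\overline u)^\gamma$ if $u\ge0$ and $1-(u/\underline u)^\gamma$ if $u<0$.

The input must remain in a nonempty open convex subset $\mathcal U_i$ of the product of the intervals $(\underline u,\overline u)$. This set may couple the components. The *authority set* $\mathcal A_i\subset\mathbb R^{2n}$ consists of the pairs $(u,a)$ with $u\in\operatorname{cl}\mathcal U_i$ and, componentwise,
$$p_1[\sigma(u)\underline v-p_2u]\le a\le p_1[\sigma(u)\overline v-p_2u].\tag{3}$$

**Lemma 1.** *The set $\mathcal A_i$ is compact and convex. Every motion that respects the input and command limits satisfies $(u_i,\dot u_i)\in\mathcal A_i$. If $(u,a)\in\operatorname{int}\mathcal A_i$, then $u\in\mathcal U_i$, and the componentwise command*
$$v=(a/p_1+p_2u)/\sigma(u)\tag{4}$$
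*respects its limits and produces $\dot u=a$.*

*Proof.* On $[\underline u,\overline u]$, the function $\sigma$ is nonnegative and concave. Hence the left side of (3) is convex in $u$ and the right side is concave, which gives convexity. The other claims follow from (2), from $\operatorname{int}\operatorname{cl}\mathcal U_i=\mathcal U_i$, and from $\sigma>0$ on $(\underline u,\overline u)$. ∎

Let $H_1,\dots,H_m$ be fixed unit row vectors that span $\mathbb R^n$. Corridor $k$ is the constraint
$$\underline\xi_k(t)<H_kx<\overline\xi_k(t).$$
It applies to a nonempty set $\mathcal P_k$ of agents, and only these agents measure its boundaries and their derivatives. Let $\mathcal X_i(t)$ be the intersection of the corridors of agent $i$, and let $\Omega(t)=\bigcap_i\mathcal X_i(t)$. Fix rectangles
$$\mathcal W_k=[-\nu_k^-,\nu_k^+]\times[-\alpha_k^-,\alpha_k^+],\qquad \nu_k^\pm,\alpha_k^\pm>0.$$

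**Assumption 2.** Each boundary $\xi\in\{\underline\xi_k,\overline\xi_k\}$ has a Lipschitz derivative and satisfies $|\xi|\le\Delta$ and $(\dot\xi,\ddot\xi)\in\mathcal W_k$. There is a clearance $\delta>0$ such that, for every $t$, some point $x^\circ(t)$ satisfies
$$\underline\xi_k(t)+\delta\le H_kx^\circ(t)\le\overline\xi_k(t)-\delta,\qquad k=1,\dots,m.$$

We write $\Xi(\delta,\Delta)$ for this class of signals. The constants are available at design time. The point $x^\circ$ is unknown and need not be continuous.

Some restriction on the initial states is unavoidable, because an agent may start too fast to stop. Fix the initial boundary positions and velocities. The state $(x_i(0),u_i(0))$ is *self-viable* if some causal rule, using only the corridors of agent $i$, generates a trajectory $q_i$ with Lipschitz derivative from that state such that
$$q_i(t)+\eta_0\mathbb B\subset\mathcal X_i(t),\qquad(\dot q_i,\ddot q_i)+\eta_0\mathbb B\subset\mathcal A_i.\tag{5}$$
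The margin $\eta_0>0$ and a bound on $\|q_i\|$ must be uniform over time and over the signals in $\Xi(\delta,\Delta)$ with these initial data. We call $q_i$ a *holding trajectory*. Remark 1 constructs such trajectories and identifies the self-viable states.

**Problem 1.** Find causal commands that use only local measurements and messages from in-neighbors and that have the following property. From self-viable initial states and for every admissible signal, the solution exists for all $t\ge0$, satisfies $x_i\in\mathcal X_i(t)$, $u_i\in\mathcal U_i$, and the command limits, and achieves $\|x_i-x_j\|\to0$.

## III. Main Results

Define the *demand set*
$$\mathcal D=\operatorname{conv}\bigcup_{I}\big\{(u,a):(H_ku,H_ka)\in\mathcal W_k\text{ for all }k\in I\big\},\tag{6}$$
where $I$ ranges over the sets of $n$ corridors with linearly independent normals. It is a polytope containing the origin.

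Write all corridors together as $Gx<h(t)$. The $2m$ rows $G_l$ are the vectors $\pm H_k$, and the corresponding offsets $h_l$ are $\overline\xi_k$ and $-\underline\xi_k$. Each set $B$ of $n$ independent rows determines a *corner* $z_B=G_B^{-1}h_B$, which may lie outside $\Omega(t)$. Assumption 2 gives $(\dot z_B,\ddot z_B)\in\mathcal D$.

For a position $x$ with positive gaps $s_l=h_l-G_lx$, a velocity $w$, weights $\varpi_l>0$, and $\varepsilon>0$, set
$$R_l=\frac{G_lw-\dot h_l}{s_l}+\frac{\varepsilon^2}{s_l^2},\qquad y_l=\varpi_le^{R_l/\varepsilon},\qquad F(t,x,w)=G^\top y.\tag{7}$$
The first term of $R_l$ is the relative rate at which gap $l$ closes.

The map $F$ is the gradient in $w$ of $\varepsilon\sum_ls_ly_l$. This function is coercive because the rows of $G$ span $\mathbb R^n$ and occur in opposite pairs. Its Hessian is
$$\partial_wF=\varepsilon^{-1}G^\top QG\succ0,\qquad Q=\operatorname{diag}(y_l/s_l).\tag{8}$$
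Hence $F=0$ has a unique solution $w=W(t,x)$, which depends smoothly on $(s,\dot h)$. We call $W$ the *balance field* and write $W'=\partial_tW+(\partial_xW)W$ for the acceleration along it.

The weights $y_l$ are those of exponential penalty methods [15]. They are applied to closing rates in the spirit of lexicographic minimax balancing [16]. For one scalar corridor with equal weights, dropping the $\varepsilon^2$ term gives the motion that holds the logarithmic barrier coordinate of [1] constant.

**Proposition 1 (Causal motion at the corner bound).** *Let $h$ have a Lipschitz derivative and satisfy $\|h\|_\infty\le\Delta$, $\|\dot h\|_\infty\le\nu$, and $Gx^\circ(t)\le h(t)-\delta\mathbf 1$ for some $x^\circ(t)$. Put $\Lambda=1+\nu/\delta$ and $\mu=\varepsilon/\sqrt{2\Lambda}$. There are $\varepsilon_0,K>0$, depending only on $G,\varpi,\delta,\Delta,\nu$, such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $\min_ls_l\ge\mu$.*

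*(a) If $s_l=\mu$, then $\dot h_l-G_lW\ge\Lambda\mu$.*

*(b) There are weights $\theta_B\ge0$ with sum one such that*
$$x=\sum_B\theta_Bz_B,\qquad\Big\|(W,W')-\sum_B\theta_B(\dot z_B,\ddot z_B)\Big\|\le K\varepsilon.\tag{9}$$

*In particular, a solution of $\dot x=W(t,x)$ whose initial gaps are at least $\mu$ is complete and retains this margin.*

*Proof.* Evaluate (7) at $w=W$, and let dots denote derivatives along the field. Products and powers of vectors are componentwise. Opposite gaps sum to at most $2\Delta$, so $\mu\le s_l\le2\Delta$. Differentiating $R=\varepsilon^2/s^2-\dot s/s$ and comparing the result with $R^2$ gives
$$\dot s=\varepsilon^2/s-sR,\qquad \ddot s=sR^2-s\dot R-\varepsilon^4/s^3.\tag{10}$$
The inverse square makes the terms in $\varepsilon^2\dot s$ cancel, as in the Ermakov–Pinney equation.

*Step 1: Decomposition into elementary balances.* Let $g^1,\dots,g^J$ be the vertices of the polytope $\{g\ge0:G^\top g=0,\ \mathbf 1^\top g=1\}$. Since $y>0$ and $G^\top y=0$, we can write $y=\sum_jY_jg^j$, retaining only the terms with $Y_j>0$. Set
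$$\lambda_j=\varepsilon\ln Y_j,\qquad\omega_{lj}=Y_jg^j_l/y_l.$$
Then $\sum_j\omega_{lj}=1$. Whenever $g_l^j>0$, (7) gives
$$\lambda_j=R_l+\varepsilon\ell_{lj},\qquad\ell_{lj}=\ln(\varpi_l\omega_{lj}/g_l^j).\tag{11}$$

Summing over these $j$, define $\beta_l=\sum_j\omega_{lj}\ell_{lj}$ and $\zeta_l=\sum_j\omega_{lj}\ell_{lj}^2$. The functions $\omega|\ln\omega|$ and $\omega\ln^2\omega$ are bounded on $(0,1]$, and there are finitely many positive numbers $g_l^j$. Hence a constant $C=C(G,\varpi)$ satisfies
$$\ell_{lj}\le C,\qquad|\beta_l|\le C,\qquad0\le\zeta_l\le C,\qquad\ln(J/\varpi_l)\le C.$$

For $d=1,2$, the vector $\sum_jY_j\lambda_j^dg^j$ lies in the kernel of $G^\top$. Its $l$th entry is $y_l\sum_j\omega_{lj}\lambda_j^d$. Substituting (11) yields
$$G^\top\big(y(R+\varepsilon\beta)\big)=0,\qquad G^\top\big(y(R^2+2\varepsilon\beta R+\varepsilon^2\zeta)\big)=0.\tag{12}$$

*Step 2: Uniform margin.* Choose $j$ with the largest $Y_j$, and put $g=g^j$. Since $y_l\le JY_j$, we have $R_l\le\lambda_j+C\varepsilon$ for every $l$. On the support of $g$, (11) gives $\lambda_j-C\varepsilon\le R_l$. Multiply the latter inequality by $g_ls_l$ and sum. By (10) and $G^\top g=0$,
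$$(\lambda_j-C\varepsilon)\,g^\top s\le\varepsilon^2\sum_l\frac{g_l}{s_l}-g^\top\dot h\le\varepsilon\sqrt{2\Lambda}+\nu.$$
Moreover, $g^\top s=g^\top(h-Gx^\circ)\ge\delta$. For small $\varepsilon$, it follows that
$$\max_lR_l\le2C\varepsilon+(\nu+\varepsilon\sqrt{2\Lambda})/\delta\le\Lambda.$$
If $s_l=\mu$, then (10) gives $\dot s_l\ge\varepsilon^2/\mu-\Lambda\mu=\Lambda\mu$. This proves (a), and hence invariance and completeness.

*Step 3: Reduction to corners.* Let $M=(G^\top QG)^{-1}G^\top Q$, so that $MG=I$. We use the classical least-squares identity [17]
$$Mb=\sum_B\theta_BG_B^{-1}b_B,\qquad\theta_B=\frac{(\det G_B)^2\prod_{l\in B}Q_{ll}}{\det(G^\top QG)},\qquad b\in\mathbb R^{2m}.\tag{13}$$
It follows from Cramer's rule by applying the Cauchy–Binet formula to both determinants, which also shows that $\sum_B\theta_B=1$. Thus $\|M\|$ is bounded in terms of $G$ alone. The definition of $Q$ also gives
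$$G^\top(yb)=0\quad\Longrightarrow\quad M(sb)=0.\tag{14}$$

*Step 4: Position, velocity, and acceleration.* Taking $b=\mathbf 1$ in (14) yields $x=M(h-s)=Mh$. Next, (10), (14), and the first identity in (12) give
$$W=M(\dot h-\dot s)=M\dot h-M(\varepsilon s\beta+\varepsilon^2/s).$$
The last term is $O(\varepsilon)$ because $\mu\le s_l\le2\Delta$. Consequently $W$, $\dot s$, and $sR$ are bounded independently of $\varepsilon$.

Differentiating $G^\top y=0$ gives $G^\top(y\dot R)=0$, so $M(s\dot R)=0$. By (10), (14), and the second identity in (12),
$$W'=M(\ddot h-\ddot s)=M\ddot h+M\big(2\varepsilon\beta\,sR+\varepsilon^2s\zeta+\varepsilon^4/s^3\big).$$
Since $\varepsilon^4/s_l^3\le(2\Lambda)^{3/2}\varepsilon$, the last term is again $O(\varepsilon)$. Applying (13) to $h$, $\dot h$, and $\ddot h$ proves (b). ∎

The balance equation is a sum over facets, so a network can solve it without collecting them. We use the averaging effect of strong diffusive coupling [18].

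Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $T\ge1$, introduce the auxiliary offsets
$$\tilde h_l(t)=\chi(t/T)\,\big(h_l(t)-\delta\big)+\delta/2.\tag{15}$$
They describe a neighborhood of the origin at $t=0$ and a tightened copy of $\Omega(t)$ for $t\ge T$. Let $f_i(t,x,w)=\sum_lG_l^\top e^{R_l/\varepsilon}$, where the sum covers the facets of agent $i$ and $R_l$ is computed from $\tilde h$. Starting from zero initial values, agent $i$ integrates
$$\begin{aligned}
\dot c_i&=w_i-\kappa(t)^2\sum_ja_{ij}(c_i-c_j),\\
\dot w_i&=-\kappa(t)f_i(t,c_i,w_i)-\kappa(t)^2\sum_ja_{ij}(w_i-w_j),
\end{aligned}\tag{16}$$
together with the filter
$$\tau^2\ddot r_i+2\tau\dot r_i+r_i=c_i.\tag{17}$$
Only $(c_i,w_i)$ is transmitted. With $\vartheta(t)=\chi(t/T-1)$, the agent applies the command (4) for the acceleration
$$a=\ddot x_i^{\rm d}-2(u_i-\dot x_i^{\rm d})-(x_i-x_i^{\rm d}),\qquad x_i^{\rm d}=(1-\vartheta)q_i+\vartheta r_i.\tag{18}$$

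**Theorem 1 (Authority threshold).** *Let Assumption 1 hold.*

*(a) Suppose that*
$$\mathcal D\subset\operatorname{int}\mathcal A_i\ \text{ for all }i,\qquad\mathcal P_k\cap\mathcal R\ne\varnothing\ \text{ for all }k.\tag{19}$$
*Fix $0<\delta\le\Delta$, initial boundary data, and self-viable initial states with their holding rules. There are $T,\varepsilon,\tau,\kappa_*,\eta>0$ with the following property. For every continuous gain $\kappa(t)\ge\kappa_*$ and every signal in $\Xi(\delta,\Delta)$ with these initial data, the closed loop has a unique complete solution, and*
$$x_i(t)+\eta\mathbb B\subset\mathcal X_i(t),\qquad(u_i,\dot u_i)+\tfrac\eta2\mathbb B\subset\mathcal A_i.\tag{20}$$
*All input and command limits hold, and $x_i(t)\in\Omega(t)$ for $t\ge2T$. If $\kappa(t)\to\infty$, then $\|x_i-x_j\|\to0$, so Problem 1 is solved.*

*(b) Suppose that $\mathcal D\not\subset\mathcal A_i$ for some $i$, or that $\mathcal P_k\cap\mathcal R=\varnothing$ for some $k$. Then there are $\delta,\Delta$ and initial boundary data for which no controller meets the requirements of Problem 1 from any initial state. In the first case, this remains true for centralized controllers that know the entire signal in advance.*

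*Proof.* For (a), choose $0<\eta<\delta/4$ no larger than the margins in (5) and such that $\mathcal D+4\eta\mathbb B\subset\mathcal A_i$ for all $i$. The parameters are then selected in the order $T,\varepsilon,\tau,\kappa_*$.

*Step 1: The auxiliary field.* The point $\chi(t/T)x^\circ(t)$ has clearance $\delta/2$ for $\tilde h$. Also, $\|\tilde h\|_\infty\le3\Delta$ and
$$(\dot{\tilde h},\ddot{\tilde h})=\chi(t/T)(\dot h,\ddot h)+O(1/T).$$
Since $\mathcal D$ is convex and contains the origin, the velocity–acceleration pairs of the auxiliary corners lie in $\mathcal D+\eta\mathbb B$ for large $T$. We also require $K_0/T\le\eta/2$, where the constant $K_0$ of Step 4 is independent of all four parameters.

Give both facets of corridor $k$ the weight $\sum_{i\in\mathcal P_k}\pi_i$, which is positive by (19). Then $F=\sum_i\pi_if_i$. From now on, $W,\Lambda,\mu$ refer to $\tilde h$ and these weights. By Proposition 1, we can fix $\varepsilon\le\varepsilon_0$ so that $\mu<\delta/2$ and
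$$(W,W')\in\mathcal D+2\eta\mathbb B\tag{21}$$
wherever all auxiliary gaps are at least $\mu$. At $t=0$ and $x=w=0$, the contributions of opposite facets cancel. Hence $W(0,0)=0$.

*Step 2: The network follows the field.* Define
$$\bar c=\sum_i\pi_ic_i,\quad\bar w=\sum_i\pi_iw_i,\quad e=\bar w-W(t,\bar c),\quad d=\max_i\|(c_i-\bar c,\,w_i-\bar w)\|.$$
Let $[0,T^\star)$ be the maximal interval on which the solution of (16) exists, all auxiliary gaps of $\bar c$ exceed $\mu$, $d<\mu/2$, and $\|e\|<1$. These conditions hold at $t=0$.

On this interval, the gaps along each segment from $\bar c$ to $c_i$ lie in $[\mu/2,6\Delta]$, and (21) bounds $W$, $\bar w$, and $w_i$. The arguments $(s,\dot{\tilde h},w)$ therefore remain in a fixed compact box. On this box, $f_i$ and $W$ are bounded together with their first derivatives, and (8) gives $\partial_wF\succeq k_0I$ for some $k_0>0$. Below, $K_1$ denotes constants independent of the signal, of $\tau$, and of $\kappa\ge\kappa_*\ge1$.

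The terms of (16) other than the coupling have norm at most $K_1\kappa$. Variation of constants and (1) yield
$$d(t)\le K_1\int_0^t\kappa(t')^2\exp\Big(-\lambda_{\mathcal G}\int_{t'}^t\kappa^2\Big)\frac{dt'}{\kappa(t')}.\tag{22}$$
The kernel multiplying $1/\kappa(t')$ has mass at most $1/\lambda_{\mathcal G}$, and its mass on any fixed bounded interval tends to zero. Thus $d\le K_1/\kappa_*$. On a complete solution, $d\to0$ if $\kappa\to\infty$.

Averaging (16) with the weights $\pi_i$ gives
$$\dot{\bar c}=W(t,\bar c)+e,\qquad\|\dot{\bar w}+\kappa F(t,\bar c,\bar w)\|\le K_1\kappa d.$$
The derivative of $W(t,\bar c(t))$ is bounded, and $F(t,\bar c,W)=0$. Therefore
$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-\kappa k_0\|e\|^2+K_1(1+\kappa d)\|e\|\le-\kappa\|e\|\big(k_0\|e\|-K_1/\kappa_*\big).$$
Since $e(0)=0$, we obtain $\|e\|\le K_1/\kappa_*$.

Choose $\kappa_*$ so large that $d\le\mu/4$ and $\|e\|\le\frac12\min\{1,\Lambda\mu\}$. If $T^\star$ were finite, the solution would extend past it, and some gap of $\bar c$ would reach $\mu$ from above at $T^\star$. By Proposition 1(a), the derivative of that gap would be at least $\Lambda\mu-\|e\|>0$, which is impossible. Hence $T^\star=\infty$.

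*Step 3: Filtering preserves the authority bound.* Extend all signals by zero to negative times. Then $r_i=\psi*c_i$, where $\psi(t)=te^{-t/\tau}/\tau^2$ is a probability density on $[0,\infty)$ with mean $2\tau$. Put $b_i=c_i-\bar c$, and evaluate $W$ and its derivatives along $\bar c$. Since $\psi(0)=0$, $\bar c(0)=0$, and $W(0,0)=0$,
$$\begin{aligned}
\dot r_i&=\psi*W+\psi*e+\dot\psi*b_i,\\
\ddot r_i&=\psi*W'+\psi*\big((\partial_xW)e\big)+\dot\psi*e+\ddot\psi*b_i+\tau^{-2}b_i.
\end{aligned}$$
By (21) and convexity, $\psi*(W,W')\in\mathcal D+2\eta\mathbb B$. For fixed $\tau$, the remaining terms are bounded by a constant times $\sup\|e\|+\sup\|b_i\|$.

Let $V$ bound $\|W\|+1$, so that $\|\dot{\bar c}\|\le V$. Then $\|r_i-\bar c\|\le2\tau V+\sup\|b_i\|$. For $t\ge T$, we also have $G\bar c\le h-\frac\delta2\mathbf 1$. Taking $\tau=\delta/(16V)$ and then enlarging $\kappa_*$ gives
$$(\dot r_i,\ddot r_i)\in\mathcal D+3\eta\mathbb B,\qquad Gr_i\le h-\tfrac\delta4\mathbf 1\quad(t\ge T).\tag{23}$$

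*Step 4: Physical safety and agreement.* Until time $T$, we have $x_i^{\rm d}=q_i$. Afterward, both $q_i$ and $r_i$ satisfy (5) with margin $\eta$. Convexity therefore gives $x_i^{\rm d}+\eta\mathbb B\subset\mathcal X_i(t)$. Furthermore,
$$(\dot x_i^{\rm d},\ddot x_i^{\rm d})=(1-\vartheta)(\dot q_i,\ddot q_i)+\vartheta(\dot r_i,\ddot r_i)+\big(\dot\vartheta(r_i-q_i),\ 2\dot\vartheta(\dot r_i-\dot q_i)+\ddot\vartheta(r_i-q_i)\big).$$
The last pair vanishes outside $[T,2T]$. On that interval, $r_i\in\Omega(t)$ and $\dot r_i,\dot q_i\in\mathcal U_i$. Its norm is thus at most $K_0/T$, where $K_0$ depends only on $\chi$, the normals, $\Delta$, the input sets, and the bounds on the holding trajectories.

By convexity of $\mathcal A_i$ and $K_0/T\le\eta/2$, the trajectory $x_i^{\rm d}$ satisfies (20). Under (18), the error $x_i-x_i^{\rm d}$ solves a homogeneous linear equation with zero initial data, so it vanishes. Lemma 1 now gives the input and command limits.

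For $t\ge2T$, we have $x_i=r_i\in\Omega(t)$ and $x_i-x_j=\psi*(c_i-c_j)$. If $\kappa\to\infty$, this difference tends to zero by (22). This proves (a).

*Step 5: Necessity of the authority condition.* Suppose that $\mathcal D\not\subset\mathcal A_i$. Since $\mathcal A_i$ is closed and convex, there are a set $I$ as in (6) and a pair $(u^*,a^*)\notin\mathcal A_i$ with $(H_ku^*,H_ka^*)\in\operatorname{int}\mathcal W_k$ for all $k\in I$.

For each $k\in I$, choose a smooth compactly supported function whose velocity and acceleration lie in $\mathcal W_k$ and equal this pair at $t=0$. Such a function is obtained by accelerating from rest, braking, and returning slowly. Repeat these functions with a large common period $P$ to obtain $\rho_k$, and define $\rho$ by $H_k\rho=\rho_k$ for $k\in I$.

For $0<\delta\le1$, take the corridors $(\rho_k-\delta,\rho_k+\delta)$ for $k\in I$. Take all other corridors to be $(-\Delta,\Delta)$, where $\Delta=1+\sup\|\rho\|$. Assumption 2 holds with $x^\circ=\rho$. Every corridor applies to some agent, so safety and consensus imply
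$$\limsup_{t\to\infty}\|x_i-\rho\|\le K_2\delta,$$
where $K_2$ depends only on the normals.

Choose a smooth probability density $\varphi$, independent of $\delta$, supported so close to zero that $\int\varphi\,(\dot\rho,\ddot\rho)\,dt\notin\mathcal A_i$. By Lemma 1, for all large integers $j$,
$$\int\varphi(t)\,(\dot x_i,\ddot x_i)(t+jP)\,dt\in\mathcal A_i.$$
Integration by parts bounds the limit superior of the distance between these two averages by $K_2\delta(\|\dot\varphi\|_{L^1}+\|\ddot\varphi\|_{L^1})$. This is a contradiction for small $\delta$. No restriction on the controller's information was used.

*Step 6: Necessity of the graph condition.* Suppose that $\mathcal P_k\cap\mathcal R=\varnothing$. Keep every other corridor at $(-3,3)$. Let corridor $k$ start from rest at $(-1,1)$ and translate slowly either to $(1,3)$ or to $(-3,-1)$. Both signals belong to $\Xi(1,3)$ and have the same initial data. No edge enters $\mathcal R$, so a root agent follows the same trajectory in both cases. It cannot approach both final corridors. ∎

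**Remark 1 (Initial states).** Assume (19), and let $x_i(0)\in\mathcal X_i(0)$. Agent $i$ can replace the corridors it does not measure by sufficiently wide stationary ones and follow the resulting balance field. For small $\varepsilon$, Proposition 1 makes this a holding trajectory. Adding $(b_0+b_1t)e^{-t}$ to any holding trajectory, with small $b_0,b_1$, shows that the self-viable set is open. Every safe position therefore admits a nonempty open set of self-viable actuator states.

More precisely, let $\mathcal K_i$ be the agent's own viability kernel, defined by (5) with closed corridors and $\eta_0=0$. An interior point of $\mathcal K_i$ is a strict convex combination of a self-viable state and another point of $\mathcal K_i$. The same combination of their trajectories has a positive margin. Hence the self-viable set equals $\operatorname{int}\mathcal K_i$.

**Remark 2 (Scope).** Theorem 1 leaves undecided the case in which $\mathcal D$ lies in $\mathcal A_i$ but touches its boundary. Part (b) is a worst-case statement, and a particular wide corridor may need less authority. The design uses a common starting time and parameters that depend on the graph, the normals, and the bounds in Assumption 2. The gain $\kappa_*$ comes from a compactness argument and may be very large. In contrast to [1], the agreement trajectory is selected by the corridors rather than by the initial states.

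The growing gain can be avoided if one root agent is designated.

**Corollary 1 (Constant gains and finite-time agreement).** *Under the hypotheses of Theorem 1(a), fix $o\in\mathcal R$. Suppose that the samples $c_o(j\tau_s)$ are relayed along a spanning tree and reach all agents within one period $\tau_s$. Replace the right side of (17) by $\hat c(t)=c_o((j-1)\tau_s)$ on $[j\tau_s,(j+1)\tau_s)$, with $\hat c=0$ on $[0,\tau_s)$. For a sufficiently large constant $\kappa$ and a sufficiently small $\tau_s$, (20) holds and $x_1(t)=\dots=x_N(t)$ for all $t\ge2T$.*

*Proof.* Steps 1 and 2 are unchanged. Step 3 uses only the supremum norm of $b_i$, which is now $\sup\|\hat c-\bar c\|\le K_1/\kappa+2\tau_sV$. Hence (23) and Step 4 remain valid. All filters have the same input and initial state, so their outputs coincide. ∎

We next show that two standard constructions cannot reach the threshold. Let $n=1$, $H_k=1$, and $\mathcal W_k=[-1,1]^2$. Then $\mathcal D=[-1,1]^2$, so the threshold acceleration is $1$ for every $m$.

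**Proposition 2 (Cost of standard constructions).** *Consider trajectories with $|\ddot x|\le A$.*

*(a) Let $m=2$, $A<3$, and let $\delta$ be sufficiently small. There is a signal in $\Xi(\delta,2)$ for which every safe trajectory reaches a state from which corridor 2 cannot be maintained against all continuations admissible for that corridor alone.*

*(b) Let $m=2^L$ with $L\ge1$. Suppose that a map $\phi$ of the current boundary positions produces a trajectory $x(t)\in\Omega(t)$ with $|\ddot x|\le A$ for every signal in $\Xi(\frac14,6)$. Then $A\ge\frac29\log_2m$.*

*Proof.* (a) Let $\rho(t)=(t-1)^2/2$ on $[0,1]$ and $\rho=0$ afterward. Take the corridors $(\rho-\delta,\rho+\delta)$ and $(-\rho-\delta,2)$. A safe trajectory satisfies $|x-\rho|\le\delta$ and $|\ddot x-\ddot\rho|\le4$. Taylor's formula with step $\sqrt\delta$ gives $|\dot x-\dot\rho|\le4\sqrt\delta$.

At $t=\frac12$, the gap to the lower boundary of corridor 2 is therefore at most $\frac14+2\delta$, and its derivative is at most $-1+4\sqrt\delta$. If corridor 1 is ignored, this boundary may accelerate at $+1$ until $t=1$ and then brake. Under any control, the gap at $t=1$ would then be at most
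$$(A-3)/8+2\delta+2\sqrt\delta<0.$$

(b) We adapt the halving adversary from prediction with expert advice [19]. Start with all lower boundaries at $-2$ and all upper boundaries at $2$. By reflection, assume that $\phi\le0$ there. Keep the upper boundaries fixed, and call all lower boundaries active.

Split the active boundaries into equal halves. Consider the two configurations in which one half is raised by $3/L$ and the other is lowered by $3/L$. Moving from one configuration to the other at unit speed and then braking is admissible, because all lower boundaries stay in $[-\frac{11}2,\frac32]$ during each of the $L$ rounds. The second difference of $\phi$ along this motion is at most $9A/L^2$. One of the two configurations therefore increases $\phi$ by at most $9A/(2L^2)$. Select it, keep the raised half active, and repeat.

After $L$ rounds, one lower boundary equals $1$. Hence $1\le\phi\le9A/(2L)$. ∎

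Part (a) applies to every design that confines the state to an intersection of sets, each robustly controlled invariant for one corridor alone. Below three times the threshold, a controller must use the fact that the corridors continue to intersect. Part (b) applies to analytic centers and to the midpoint of any core obtained by smoothing the minima and maxima of the current boundary positions.

## IV. Examples

The following examples evaluate (19) analytically. No simulations are reported.

First consider scalar agents, with $H_k=1$ and a common rectangle $\mathcal W_k=[-\nu^-,\nu^+]\times[-\alpha^-,\alpha^+]$. Then $\mathcal D$ equals this rectangle. By Lemma 1, the authority condition reduces to $-\nu^-,\nu^+\in\mathcal U_i$ and
$$\underline v_i<\frac{a/p_{1,i}+p_{2,i}u}{\sigma_i(u)}<\overline v_i,\qquad u\in\{-\nu^-,\nu^+\},\quad a\in\{-\alpha^-,\alpha^+\}.$$
This is the condition for following a single boundary with some reserve.

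Agent 1 in the first scenario of [1] has $p_1=1$, $p_2=0.5$, $\gamma=2$, and $\mathcal U_1=(-0.94,1.2)$. For $\nu^\pm=0.5$ and $\alpha^\pm=0.2$, its threshold command limits are approximately $-0.628$ and $0.545$. All five agents of that scenario have $p_2\le0.6$ and input limits of magnitude at least $0.94$. Since
$$\frac{0.2+0.6\cdot0.5}{1-(0.5/0.94)^2}<0.70,$$
command limits of $\pm0.70$ satisfy the authority condition for any number of private corridors and any positive clearance.

Next consider the plane, with three normals spaced $60^\circ$ apart and $\mathcal W_k=[-\nu,\nu]\times[-\alpha,\alpha]$. Two boundaries whose normals form an angle $\phi_0\le90^\circ$ can move their intersection point at speed $\nu/\sin(\phi_0/2)$. The velocities in $\mathcal D$ therefore fill a regular hexagon of circumradius $2\nu$, and the accelerations fill one of circumradius $2\alpha$. Theorem 1(b) shows that this geometric amplification is unavoidable in the worst case. Theorem 1(a) shows that three-way conflicts, changes of the binding facets, and the absence of preview add nothing to the threshold.

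## V. Conclusions and Future Work

For bounded two-sided corridors with fixed normals and positive clearance, the worst-case authority needed for safe consensus is set by the motion of $n$ boundaries at a time. If every corridor is measured in the root component, any strict excess over this demand suffices from all self-viable states. The protocol respects prescribed command limits and needs neither a common core nor preview. With less authority, some admissible corridor motion defeats even a centralized controller that knows the future.

Rotating normals, disturbances, higher-order actuators, and moving constraints that mix positions with inputs are not covered. Quantitative bounds on the internal gains and on the communication rate also remain open.
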